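# Online Bin-packing with Sigmoid Utilities: Tight Bounds with and without Reassignments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bin-packing problem with sigmoid utilities, items may share a bin only if a utility-maximizing division of the bin's resource gives each of them a positive amount. We determine, up to constant factors, how many bins are needed when $N$ items arrive online in adversarial order and their utilities have continuous, strictly unimodal derivatives. If assignments are irrevocable, the optimal competitive ratio is $\Theta(\sqrt N)$. It remains $\Theta(\sqrt N)$ for weighted log-normal utilities, but it is $\Theta(\log\log N)$ for logistic utilities. If each item may be reassigned once, the ratio is at most $15$. For instances that fit in $K$ bins, $2\le K\le N$, the optimal worst-case number of bins with a budget of $M$ reassignments is $\Theta\big(K+NK/(M+\sqrt{NK})\big)$. The algorithms are deterministic. The lower bounds hold for randomized algorithms and use utility parameters of unrestricted range.

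**Keywords:** sigmoid utility, bin-packing problem, online algorithms, competitive analysis, recourse, human attention allocation

## 1. Introduction

Consider a dispatcher who hands surveillance tasks to human operators. The quality of a decision is a sigmoid function of the time spent on it, and each operator divides a work shift so as to maximize total quality. Such an operator may rationally ignore a task altogether. The dispatcher wants to employ as few operators as possible while ensuring that no task is ignored. Srivastava and Bullo [1] introduced this problem as the *bin-packing problem (BPP) with sigmoid utilities*.

In this paper we ask what the dispatcher loses by having to assign each task before seeing the next. The algorithm in [1] is a next-fit rule, so it already operates in this way. Its guarantee depends on the utilities, however, and it can use $N$ bins for $N$ items that fit in two. We are not aware of an earlier online guarantee that is independent of the utilities and sublinear in $N$, or of an online lower bound that grows with $N$.

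Resource allocation with sigmoid utilities has mostly been studied offline [2, 3, 4]. The standard online BPP admits a constant competitive ratio [5], and reassignments improve the constant [6]. Correa and Epstein [7] let the algorithm choose item sizes at a penalty. Chiang et al. [8] study a model, again with a constant competitive ratio, in which items have fixed sizes and the time windows of the items in a bin must intersect. In these models the size of an item is unaffected by the other items in its bin. With sigmoid utilities, one new item can increase the effective size of all the others.

The techniques closest to ours come from online facility location [9]. Its competitive ratio is $\Theta(\log N/\log\log N)$ [10], and becomes constant if clusters may be merged [11]. Our algorithms borrow from Anagnostopoulos et al. [12] the idea of subdividing a region once it has accumulated enough cost. Our lower bounds use nested regions, as in [10]. The bounds for facility location do not transfer, because a bin need not commit to a location and each item has its own one-sided cost function.

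We make three contributions, all for utilities with continuous, strictly unimodal derivatives. Let $K^*$ be the optimal number of bins. First, we give an online algorithm that uses $O(\sqrt{NK^*})$ bins, and we show that randomization cannot improve this order.

Second, we show that one reassignment per item reduces the number of bins to at most $15K^*$. We also determine the trade-off between bins and reassignments up to constant factors.

Third, we show that two of the models of human performance discussed in [1] behave very differently when tasks carry weights and assignments are irrevocable. The log-normal model is as hard as the general problem. Pew's logistic model [13] has optimal competitive ratio $\Theta(\log\log N)$.

Section 2 describes which items can share a bin. Sections 3, 4, and 5 treat irrevocable assignments, reassignments, and logistic utilities, respectively. Section 6 concludes.

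## 2. Sigmoid Functions and Feasible Bins

We first replace the optimization inside a bin by a comparison of demands at a common price. We then set up the accounting used by all three algorithms.

### 2.1. Sigmoid functions and their demands

Throughout, a *sigmoid function* is a continuously differentiable, non-decreasing function $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ whose derivative increases strictly on $[0,t^{\inf}]$ and decreases strictly to zero on $[t^{\inf},\infty)$. The concave case $t^{\inf}=0$ is allowed. Two families are of special interest:

*Logistic utilities:* $f(t)=w/(1+e^{-at+b})$, with $w,a>0$ and $b\in\mathbb R$.

*Weighted log-normal utilities:* $f(t)=w\,\Phi((\ln t-\mu)/\sigma)$, with $w,\sigma>0$ and $\mu\in\mathbb R$, where $\Phi$ is the standard normal distribution function.

Multiplying all utilities by a common factor changes nothing below, so one may assume $w\le1$.

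The *critical penalty rate* [1] of $f$ is
$$\psi=\sup_{t>0}\frac{f(t)-f(0)}{t}.$$
For a *price* $p\in(0,\psi]$, the *demand* $d(p)$ is the unique $t\ge t^{\inf}$ with $f'(t)=p$. This is the pseudo-inverse $f^\dagger(p)$ of [1]. The demand is continuous and decreasing, and it tends to $d(0):=\infty$ as $p\to0$.

For a set $S$ of items with utilities $f_i$, we write
$$\psi(S)=\min_{i\in S}\psi_i,\qquad d(S,p)=\sum_{i\in S}d_i(p)\quad\text{for }0\le p\le\psi(S).$$

### 2.2. Feasible sets and light sets

We scale the resource so that each bin holds one unit. A set $S$ is *feasible* if the problem
$$\underset{t\ge0}{\text{maximize}}\ \sum_{i\in S}f_i(t_i)\qquad\text{subject to}\ \sum_{i\in S}t_i\le1\tag{1}$$
has an optimal solution in which every $t_i$ is positive. We denote by $K^*$ the least number of feasible sets that partition the items.

**Definition 1 (*Light sets*).** A set $S$ is *light* if $d(S,p)<1$ for some $p\le\psi(S)$, or equivalently, for $p=\psi(S)$. The empty set is light.

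Subsets of light sets are light. The first statement below is essentially [1, Lemma 8], and the second is a converse up to one item.

**Lemma 1 (*Feasible sets and light sets*).** *The following statements hold:*

(i). *if $S$ is a singleton or a non-empty light set, then* (1) *has a unique optimal solution, and this solution is positive;*

(ii). *every non-empty feasible set $S$ contains an item $j$ such that $S\setminus\{j\}$ is light.*

*Proof.* A single item receives the whole resource. If $S$ is light, continuity gives a price $p\in(0,\psi(S))$ with $d(S,p)=1$. Since $p<\psi_i$, the maximum of $f_i(t)-pt$ is attained at a positive critical point. A critical point below $t_i^{\inf}$ is a strict local minimum, so $d_i(p)$ is the unique maximizer. Summing over $i$ shows that $(d_i(p))_{i\in S}$ is the unique solution of (1). This proves (i).

For (ii), assume $|S|\ge2$ and let $t$ be a positive optimal solution. Then $\sum_it_i=1$, and the derivatives $f_i'(t_i)$ have a common value $p>0$. As is well known (cf. [2, 3]), at most one item has $t_i<t_i^{\inf}$, since a small transfer between two such items would increase the objective.

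Suppose that $p\le\psi(S)$. Let $j$ be the item below its inflection point, or any item if there is none. Then $d(S\setminus\{j\},p)=1-t_j<1$.

Suppose instead that $q:=\psi(S)<p$, and choose $j$ with $\psi_j=q$. For $i\ne j$, unimodality gives $t_i<d_i(q)$ and $f_i'>q$ on $[t_i,d_i(q))$. If $d(S\setminus\{j\},q)\ge1$, we can distribute all of $t_j$ among the other items without raising any $t_i$ above $d_i(q)$. This gains more than $qt_j$ and loses $f_j(t_j)-f_j(0)\le qt_j$, contradicting optimality. Hence $S\setminus\{j\}$ is light. □

**Remark 1 (*Ties and computation*).** Every bin we construct, online or offline, is light or a singleton. Our results therefore also hold if feasibility requires *every* optimal solution of (1) to be positive. The algorithms use only the critical penalty rates and polynomially many demand evaluations. They never solve problem (1), which is NP-hard in general [3]. □

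### 2.3. Reference prices and cells

Fix an optimal packing, and use Lemma 1(ii) to remove one item from each bin. Let $\Pi$ be the set of values $\psi(S)$ over the non-empty light sets $S$ that remain. We call its elements *reference prices*. They are used only in the analysis. For each item $i$, define
$$\pi_i=\max\{p\in\Pi\cup\{0\}\mid p\le\psi_i\},\qquad c_i=\min\{1,d_i(\pi_i)\}.$$
We call $c_i$ the *cost* of item $i$.

**Lemma 2 (*Costs*).** *The following statements hold:*

(i). *$|\Pi|\le K^*$ and $\sum_ic_i\le2K^*$;*

(ii). *if $\psi_i\in[p,r]$ for each $i\in S$, and $(p,r]$ contains no reference price, then $\sum_{i\in S}c_i\ge\min\{1,d(S,p)\}$.*

*Proof.* Each removed item costs at most $1$. In a remaining light set $S$ we have $\pi_i\ge\psi(S)$, so $S$ costs less than $1$. This gives (i). In (ii), $\pi_i\le p$, and hence $c_i\ge\min\{1,d_i(p)\}$ for each $i\in S$. □

Each of our algorithms partitions the price axis into *cells* $(\ell,r]$, starting from the single cell $(0,\infty]$. An item *belongs* to the cell that contains its critical penalty rate when it arrives. The cost of a cell is the total cost of the items that belong to it. Thus all cells ever created cost at most $2K^*$ together.

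Each cell has its own bins, which are initially empty and are counted only if used. To *split* a cell is to close its bins permanently and partition its interval into new cells, some of which may be empty intervals. Splitting *at* $u$ creates $(\ell,u]$ and $(u,r]$. A split is *separating* if at least two of the new cells contain reference prices. There are at most $K^*-1$ separating splits.

Each algorithm declares certain items *small*. The small items of a cell $(\ell,r]$ are packed separately by next-fit. An item joins the latest of their bins if the total demand at price $\ell$ stays below $1$, and otherwise it opens a new bin. These bins are light or singletons. Two consecutive bins have total demand at least $1$, so their number is at most
$$1+2\sum_{i\text{ small}}\min\{1,d_i(\ell)\}.\tag{2}$$

## 3. Online Bin-packing Problem with Sigmoid Utilities

We begin with irrevocable assignments, for which we give a lower bound and a matching algorithm.

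### 3.1. Online BPP with Sigmoid Utilities: Problem Description

Items $1,2,\dots$ arrive in order. When item $i$ arrives, its utility is revealed, and it must be placed permanently so that all bins remain feasible. The *competitive ratio* of an algorithm is the supremum, over instances with at most $N$ items, of its expected number of bins divided by $K^*$. Instances are chosen without knowledge of the algorithm's random choices. Our lower bounds allow the algorithm to know the stated upper bounds on the number of items and on $K^*$.

**Example 1 (*Performance of next-fit*).** Let $f(t)=1/(1+e^{-t})$, and let the utilities alternate between $f$ and $2f$. Since $2f'(1)>f'(0)$, no feasible set contains both kinds of item. The next-fit algorithm of [1] therefore opens $N$ bins. Since $f$ is concave, $d(\psi)=0$, and the items of each kind form a light set. Hence $K^*=2$. □

**Proposition 3 (*Hardness of the online BPP*).** *Let $2\le K\le N$. Every randomized online algorithm uses at least $\sqrt{NK}/40$ bins in expectation on some instance with at most $N$ items and $K^*\le K$. This remains true if all utilities are concave, or if all are weighted log-normal.*

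*Proof.* This follows from the case $M=0$ of Proposition 5, which is proved in the Appendix. □

### 3.2. Online BPP with Sigmoid Utilities: Competitive Algorithm

We number the cells $1,2,\dots$ in order of creation. Apart from its bins for small items, each cell has one bin $U$. The algorithm needs to know neither $N$ nor $K^*$.

**Algorithm 1:** *Online BPP with Sigmoid Utilities*

When item $i$ arrives in the cell $(\ell,r]$ with number $\gamma$, apply the first rule that fits.

1. If $d_i(\ell)<\gamma/(2i)$, pack $i$ as a small item.
2. If $U\cup\{i\}$ is light, add $i$ to $U$.
3. Otherwise, put $i$ alone in a new bin and split the cell at $u=\psi(U\cup\{i\})$.

**Theorem 4 (*Online BPP with sigmoid utilities*).** *The following statements hold:*

(i). *Algorithm 1 keeps all bins feasible and uses at most $40\sqrt{NK^*}$ bins on $N$ items;*

(ii). *the optimal deterministic and randomized competitive ratios are $\Theta(\sqrt N)$, for general, concave, and weighted log-normal utilities alike.*

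*Proof.* Feasibility follows from Lemma 1(i). At most $2i-1$ cells are created before item $i$ arrives, so the threshold $\gamma/(2i)$ is always below $1$.

Consider a non-separating split of cell $\gamma$ during the first $n$ arrivals. One of the two new cells contains no reference price. If it is $(u,r]$, then $U\cup\{i\}$ costs at least $1$ by Lemma 2(ii), because this set is not light. If it is $(\ell,u]$, choose $j\in U\cup\{i\}$ with $\psi_j=u$. This item is not small, so
$$c_j\ge\min\{1,d_j(\ell)\}\ge\gamma/(2n).$$
In both cases the cell costs at least $\gamma/(2n)$.

If there are $s$ such splits, their cells have distinct numbers, and so $s^2/(4n)\le2K^*$. The separating splits number at most $\min\{n,K^*\}\le\sqrt{nK^*}$. The first $n$ arrivals therefore cause at most $4\sqrt{nK^*}$ splits, and at most $9\sqrt{nK^*}$ cells have been created by then.

It follows that the small items have total demand, at the left ends of their cells, at most
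$$\sum_{i=1}^N\frac{9\sqrt{iK^*}}{2i}\le9\sqrt{NK^*}.$$
By (2), the number of bins is at most twice this amount, plus two per cell, plus one per split. The total is at most $(18+18+4)\sqrt{NK^*}$, which proves (i). Statement (ii) follows from (i) and Proposition 3 with $K=2$. □

## 4. Online Bin-packing Problem with Reassignments

We now allow the dispatcher to correct earlier decisions, and determine how many corrections are needed.

### 4.1. Online BPP with Reassignments: Problem Description

At each arrival the algorithm may also move earlier items between bins. Moving one item counts as one *reassignment*. All bins must be feasible once the arrival has been processed. Our upper bounds count every bin ever used, while the lower bound holds even if only the bins that are non-empty at the end are counted.

**Proposition 5 (*Hardness with reassignments*).** *Let $2\le K\le N$. Suppose that, on every instance with at most $N$ items and $K^*\le K$, a randomized online algorithm uses at most $B$ bins and at most $M$ reassignments in expectation. Then*
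$$B\ge K\qquad\text{and}\qquad B(B+M)\ge\frac{NK}{1536}.$$
*This remains true if all utilities are concave, or if all are weighted log-normal.*

*Proof.* See Appendix. □

### 4.2. Online BPP with Reassignments: Competitive Algorithm

An item with a low critical penalty rate forces a low price on its bin and thereby raises the demands of all the other items. Algorithm 2 moves such items from $U$ to a second bin $L$ of the same cell. It has a parameter $m\in\mathbb N\cup\{\infty\}$, with $1/\infty=0$.

**Algorithm 2:** *Online BPP with Reassignments*

When item $i$ arrives in the cell $(\ell,r]$, proceed as follows.

1. If $d_i(\ell)<1/m$, pack $i$ as a small item and stop.
2. List $U\cup\{i\}$ by non-decreasing critical penalty rate. Let $E$ be the shortest prefix, possibly empty, whose removal leaves a light set.
3. If $d(L\cup E,\ell)<1$, set $U\leftarrow(U\cup\{i\})\setminus E$ and $L\leftarrow L\cup E$.
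4. Otherwise, move nothing, put $i$ alone in a new bin, and split the cell at $u=\max\{\psi_j\mid j\in L\cup E\}$.

**Theorem 6 (*Online BPP with reassignments*).** *The following statements hold for Algorithm 2 on $N$ items:*

(i). *all bins remain feasible, and each item is reassigned at most once;*

(ii). *for $m=\infty$, it uses at most $15K^*$ bins;*

(iii). *for finite $m$, it uses at most $21K^*+2N/m$ bins and at most $6mK^*$ reassignments.*

*Proof.* The bins $U$ and $L$ are always light, and items move only from $U$ to $L$. This proves (i).

We claim that a cell whose split is non-separating costs at least $1$. If $(\ell,u]$ contains no reference price, apply Lemma 2(ii) to $L\cup E$, whose demand at $\ell$ is at least $1$.

Otherwise $(u,r]$ contains no reference price. Choose $j\in L\cup E$ with $\psi_j=u$. At the present arrival or an earlier one, $j$ lay in the prefix chosen in step 2. By minimality of that prefix, the suffix of the list starting at $j$ was not light. This suffix consists of items of the cell, and its least critical penalty rate is $u$. By Lemma 2(ii), it costs at least $1$. This proves the claim.

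There are thus at most $2K^*+(K^*-1)$ splits, and fewer than $6K^*$ cells. Two bins per cell and one per split give (ii). For finite $m$, bound (2) adds at most $6K^*+2N/m$ bins. Each item in $L$ has demand at least $1/m$ at $\ell$, so each cell makes fewer than $m$ reassignments. This proves (iii). □

**Corollary 7 (*Trade-off between bins and reassignments*).** *Let $2\le K\le N$ and $M\ge0$ be given. On instances with at most $N$ items and $K^*\le K$, the optimal worst-case number of bins with at most $M$ reassignments is*
$$\Theta\Big(K+\frac{NK}{M+\sqrt{NK}}\Big),$$
*for both deterministic and randomized algorithms. In particular, a constant competitive ratio requires $\Omega(N)$ reassignments in the worst case.*

*Proof.* If $M\le12\sqrt{NK}$, use Algorithm 1. Otherwise use Algorithm 2 with $m=\lfloor M/(6K)\rfloor\ge M/(12K)$. Conversely, Proposition 5 gives $B\ge K$, and it gives $B\ge NK/\big(1536(M+\sqrt{NK})\big)$ unless $B\ge\sqrt{NK}$. For the last assertion, take $K=2$. □

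## 5. Online Bin-packing Problem with Logistic Utilities

We return to irrevocable assignments and show that logistic utilities are much easier, although they still admit no constant competitive ratio.

### 5.1. Online BPP with Logistic Utilities: Problem Description

Consider the problem of Section 3 with utilities $f_i(t)=w_i/(1+e^{-a_it+b_i})$, where all three parameters may vary between items. For such a utility, define the *least demand* $\tau$ and the *excess demand* $g$ by
$$\tau=d(\psi),\qquad g(\Delta)=d(\psi e^{-\Delta})-\tau\quad(\Delta\ge0).$$

**Lemma 8 (*Growth of logistic demands*).** *For $\Delta\ge0$ and $\kappa\ge1$, the following statements hold:*

(i). *$\sqrt\kappa\,g(\Delta)\le g(\kappa\Delta)\le\kappa\,g(\Delta)$;*

(ii). *$\Delta/a\le d(\psi e^{-\Delta})\le(\Delta+C_b)/a$, where $C_b>0$ depends only on $b$.*

*Proof.* We have $-(\ln f')'(t)=a\tanh((at-b)/2)$. Put $z=a\tau-b\ge0$. Then $g$ is the inverse of the increasing function
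$$G(t)=\int_0^{at}\tanh\frac{z+v}{2}\,dv.$$
On $\mathbb R_{\ge0}$ the function $\tanh$ is increasing and concave, and it vanishes at $0$. Hence
$$\tanh\frac{z+v}2\le\tanh\frac{z+\kappa v}2\le\kappa\tanh\frac{z+v}2.$$
Integration gives $\kappa G(t)\le G(\kappa t)\le\kappa^2G(t)$, and inversion gives (i).

Since $\int_0^\infty(1-\tanh(v/2))\,dv=2\ln2<2$, we also have $at-2\le G(t)\le at$. Thus (ii) holds with $C_b=a\tau+2$. By scaling, $a\tau$ depends only on $b$. □

**Proposition 9 (*Hardness with logistic utilities*).** *Every randomized online algorithm uses $\Omega(\log\log N)$ bins in expectation on some instance with at most $N$ logistic utilities and $K^*\le2$. The utilities in this instance may be taken to differ only in their weights $w_i$.*

*Proof.* Fix $b\in\mathbb R$ and an integer $k\ge1$. Define
$$D_1=1,\qquad n_j=\frac{6k^2}{D_j},\qquad D_{j+1}=\frac1{2n_j^2}.$$
The numbers $n_j$ are integers. Set $H=C_b/D_{k+1}$ and $a=5kH$. An item *at location* $v$ has parameters $a,b$ and the weight for which $\psi=e^{Hv}$. By Lemma 8(ii), its demand satisfies
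$$\frac{v-x}{5k}\le d(e^{Hx})\le\frac{2(v-x)}{5k}\qquad\text{whenever }v-x\ge D_{k+1}.\tag{3}$$

*The instance.* There are $k$ phases, starting from $\alpha_1=0$. In phase $j$, draw $\nu_j$ uniformly and independently from $\{1,\dots,n_j\}$, and release items at the locations
$$\alpha_j+D_j+\frac{n_j-i}{n_j^2},\qquad i=1,\dots,\nu_j.$$
Call the last of them the *outlier* of the phase, and let $\alpha_{j+1}$ be its location. Since $1/n_j\le D_j$, the intervals $[\alpha_j,\alpha_j+2D_j]$ are nested, and all locations lie in $[1,2]$.

*The optimum.* By (3), the outliers have total demand at most $4/5$ at price $1$, so they form a light set. Put $x^*=\alpha_{k+1}+D_{k+1}$. Any other item of phase $j$ has location
$$v\ge\alpha_{j+1}+2D_{j+1}\ge x^*+D_{k+1},$$
and $v-x^*\le v-\alpha_{j+1}<1/n_j$. By (3), the non-outliers of all phases have total demand at most $2/5$ at price $e^{Hx^*}$. Hence $K^*\le2$.

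*The online algorithm.* Fix its random choices and the phases before $j$. Call a bin *spoiled* if it contains at least two outliers at the start of phase $j$. There are at most $k/2$ spoiled bins.

Every item of phase $j$ has demand at least $D_j/(5k)$ at the critical penalty rate of any earlier outlier. After the removal in Lemma 1(ii), a spoiled bin still contains such an outlier. It can therefore receive at most $1+5k/D_j\le6k/D_j$ items of phase $j$. In the run with $\nu_j=n_j$, at most $3k^2/D_j=n_j/2$ items of the phase go to spoiled bins.

The placement of the $i$-th item of the phase is the same for every $\nu_j\ge i$. Thus the outlier goes to an unspoiled bin with probability at least $1/2$. A bin receives at most two outliers while unspoiled, so the expected number of bins is at least $k/4$. By averaging, some fixed instance has this property.

Finally, $12k^2n_j=(72k^4)^{2^{j-1}}$, so there are at most $(72k^4)^{2^{k-1}}$ items. For large $N$ we may take $k=\lfloor\frac12\log_2\log_2N\rfloor$. □

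### 5.2. Online BPP with Logistic Utilities: Competitive Algorithm

In this subsection, cells and reference prices are drawn on the logarithmic axis. Item $i$ has *position* $y_i=\ln\psi_i$, and its demand at $x\le y_i$ is
$$s_i(x)=d_i(e^x)=\tau_i+g_i(y_i-x).$$
We write $s(S,x)=\sum_{i\in S}s_i(x)$.

A cell is either a *root* or an *inner cell*. The initial cell $(-\infty,\infty]$ is a root. An inner cell is bounded and has an integer *resolution* $Z\ge4$, which divides it into $Z$ equal *subcells*, each open on the left. Splitting $(\ell,r]$ with the *bracket* $(\alpha,\beta]$ creates the inner cell $(\alpha,\beta]$ and the roots $(\ell,\alpha]$ and $(\beta,r]$. Splitting at a point creates two roots.

The brackets are meant to trap a reference price. When the next lower reference price is far away, a small demand suffices to locate the trapped one. This lets the resolution grow from $Z$ to about $Z^{3/2}$ at each step. We first assume that an upper bound $N\ge16$ on the number of items is known.

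**Algorithm 3:** *Online BPP with Logistic Utilities*

When item $i$ arrives in the cell $(\ell,r]$, with bins $L$ and $U$, apply the first rule that fits.

1. If $s_i(\ell)\le2\tau_i+1/N$, pack $i$ as a small item.
2. If the cell is a root with $\ell>-\infty$:
   - if $s(L\cup\{i\},\ell)<1$, add $i$ to $L$;
   - otherwise, put $i$ alone in a new bin. Let $\beta$ be a weighted median of the positions in $L\cup\{i\}$, with weights $g_j(y_j-\ell)$. Split with the bracket $(\beta-(\beta-\ell)/65,\ \beta]$, and give it resolution $4$.
3. If the cell is inner with $Z<N$, and its non-small items in the subcell of $y_i$, including $i$, have total demand less than $1/Z$ at $\ell$, add $i$ to $L$.
4. If $U\cup\{i\}$ is light, add $i$ to $U$.
5. Otherwise, put $i$ alone in a new bin, and let $u$ be the least position in $U\cup\{i\}$.
   - If $\ell=-\infty$ or $Z\ge N$, split at $u$.
   - Otherwise, split with the subcell containing $u$ as the bracket, and give it resolution $\lfloor Z^{3/2}\rfloor$.

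**Theorem 10 (*Online BPP with logistic utilities*).** *The following statements hold for at most $N$ items with logistic utilities, where $N\ge16$:*

(i). *Algorithm 3 keeps all bins feasible and uses $O(K^*\log\log N)$ bins, with an absolute implied constant;*

(ii). *the same bound can be achieved without knowing $N$;*

(iii). *the optimal deterministic and randomized competitive ratios are $\Theta(\log\log N)$.*

*Proof.* In an inner cell, each subcell contributes less than $1/Z$ to $s(L,\ell)$, so $L$ is light. All other bins are light or singletons by construction.

*Chains.* A *chain* consists of a root, its bracket, the bracket of that bracket, and so on. Every cell lies in exactly one chain. We have $\lfloor Z^{3/2}\rfloor\ge Z^{5/4}$ for $Z\ge4$, and a cell with $Z\ge N$ has no bracket. Hence a chain has $O(\log\log N)$ cells.

Let $(\ell,r]$ be an inner cell with resolution $Z$, and let $\ell_0$ be the left end of its root. Then
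$$\ell-\ell_0\ge4Z^2(r-\ell).\tag{4}$$
Indeed, equality holds for the first bracket. Each later step divides the width by $Z$, multiplies the squared resolution by at most $Z$, and does not decrease $\ell$.

By rule 1, a non-small item $j$ in any cell with finite left end $\ell$ satisfies
$$g_j(y_j-\ell)\ge s_j(\ell)/2\qquad\text{and}\qquad s_j(\ell)>1/N.\tag{5}$$

Call a split *paid* if its cell costs at least $1/260$. There are at most $520K^*$ paid splits.

*Claim. Suppose that a cell contains all reference prices of its root, and that its split is neither paid nor separating. Then the cell contains a reference price, the split has a bracket, and the bracket contains all reference prices of the cell.*

Let $(\alpha,\beta]$ be the bracket, or put $\alpha=\beta=u$ for a split at a point. It suffices to find a reference price in $(\ell,\beta]$ and one in $(\alpha,r]$, not necessarily distinct. Only one new cell can contain reference prices, and only a bracket meets both of these intervals.

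Consider first a split by rule 2. By (5), the weights $\omega_j=g_j(y_j-\ell)$, $j\in L\cup\{i\}$, sum to at least $1/2$. The split is not paid, so $x_j:=\ln\pi_j$ is finite and $c_j=s_j(x_j)$. Call $j$ *close* if
$$y_j-x_j<(y_j-\ell)/65.$$
If $j$ is not close, Lemma 8(i) gives $c_j\ge g_j((y_j-\ell)/65)\ge\omega_j/65$. Such items have total weight less than $65/260=1/4$, and hence less than half of the whole weight. Since $\beta$ is a weighted median, there is a close item with $y_j\le\beta$ and a close item with $y_j\ge\beta$. The former has $x_j\in(\ell,\beta]$. The latter has $x_j>y_j-(y_j-\ell)/65\ge\alpha$, so $x_j\in(\alpha,r]$.

Now consider a split by rule 5. The set $U\cup\{i\}$ is not light and the split is not paid. By Lemma 2(ii), there is a reference price in $(u,r]\subseteq(\alpha,r]$.

Suppose that there is none in $(\ell,\beta]$. If $\ell=-\infty$, the item at position $u$ costs $1$, a contradiction. Otherwise the cell is inner, and it has a set $S$ of non-small items, with positions in $(\ell,\beta]$, such that $s(S,\ell)\ge1/Z$. For $Z<N$, take the non-small items in the subcell of $u$, since the item of $U\cup\{i\}$ at $u$ failed the test in rule 3. For $Z\ge N$, that item alone suffices by (5).

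For $j\in S$, inequality (4) gives $y_j-\ell_0\ge4Z^2(y_j-\ell)$. By Lemma 8(i) and (5),
$$s_j(\ell_0)\ge g_j(y_j-\ell_0)\ge2Z\,g_j(y_j-\ell)\ge Z\,s_j(\ell).$$
Thus $s(S,\ell_0)\ge1$. By the hypothesis of the claim and our supposition, $(\ell_0,\beta]$ contains no reference price. Lemma 2(ii) now shows that $S$ costs at least $1$. This contradiction proves the claim.

*Counting bins.* At most $521K^*$ chains contain a paid or separating split. Consider any other chain whose root is split. Applying the claim successively along the chain shows that its last cell is never split and contains a reference price. Cells that are never split are disjoint, so there are at most $K^*$ such chains. Hence there are $O(K^*\log\log N)$ splits and cells.

Since $c_i\ge\min\{1,\tau_i\}$, a small item satisfies $\min\{1,s_i(\ell)\}\le2c_i+1/N$. These quantities sum to at most $4K^*+1$. By (2), the algorithm uses at most four bins per cell and $8K^*+2$ further bins. This proves (i).

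For (ii), use the guesses $N_h$ with $\log_2\log_2N_h=2^h$, $h=1,2,\dots$, and restart with new bins whenever the number of arrivals exceeds the current guess. The analysis applies to each run with the reference prices and costs of the whole instance. Run $h$ therefore uses $O(2^hK^*)$ bins, and these bounds sum to $O(K^*\log\log N)$. Statement (iii) follows from (i) and Proposition 9. □

## 6. Conclusions and Future Directions

We determined the order of the optimal competitive ratio for online bin-packing with sigmoid utilities whose derivatives are continuous and strictly unimodal. It is $\sqrt N$ in general, $\log\log N$ for logistic utilities, and constant if each item may be reassigned once. The analysis of Algorithm 3 uses the logistic form only through Lemma 8(i), so it applies to any family of sigmoid utilities that satisfies those inequalities.

We have not optimized the constants. Our hard logistic and log-normal instances use very widely spread parameters, and it would be useful to have bounds in terms of that spread. Random arrival orders, departing items, the unweighted log-normal model, and the drift diffusion model discussed in [1] remain to be studied.

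## Appendix

### A-1. Utilities for the lower bound

**Lemma 11 (*Demands with a sharp drop*).** *Let $m\le N$ and $R$ be positive integers. For each of the concave and weighted log-normal families, there are prices $0<p_0<\dots<p_R$ with the following property. For all integers $j\ge1$ and $j+2\le h\le R$, the family contains a utility, said to be of type $(j,h)$, such that*
$$p_{h-1}\le\psi\le p_h,\qquad d(p_0)<\frac1m,\qquad d(p_j)\ge\frac1{2m},\qquad d(p_{j+1})<\frac1N.\tag{A.1}$$

*Proof.* For concave utilities, take $p_j=j+1$. Let $f'$ interpolate linearly between the values
$$f'(0)=p_h,\qquad f'\Big(\frac1{4N}\Big)=p_{j+1},\qquad f'\Big(\frac1{2m}\Big)=p_j,\qquad f'\Big(\frac1m\Big)=\frac12,$$
and let it decay exponentially afterwards. Then $\psi=p_h$, and (A.1) holds.

The derivatives of the weighted log-normal utilities are exactly the functions
$$f'(t)=\exp\big(y-\kappa^{-2}\ln^2(t/t^{\inf})\big),\qquad y\in\mathbb R,\quad\kappa,t^{\inf}>0.$$
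Put $\Lambda=6N$, $p_0=1$, and $p_j=\exp(\Lambda^j)$ for $j\ge1$. For type $(j,h)$, choose
$$y=\Lambda^h,\qquad\rho=3\Lambda^j,\qquad\kappa=\frac{\sqrt y}{\rho},\qquad t^{\inf}=\frac3{4m}e^{-\kappa\sqrt y}.$$
Then $\psi\le\max f'=p_h$. Moreover, $\psi$ is at least the average of $f'$ over $[0,t^{\inf}]$. Jensen's inequality and $\int_0^1\ln^2v\,dv=2$ give
$$\ln\psi\ge y-2/\kappa^2\ge y-18y/\Lambda^4\ge y/2\ge\ln p_{h-1}.$$
For $0\le x\le\ln\psi$, the demand is
$$d(e^x)=\frac3{4m}\exp\Big(-\frac{\kappa x}{\sqrt y+\sqrt{y-x}}\Big),$$
and the fraction in the exponent lies between $x/(2\rho)$ and $x/\rho$. Thus $d(p_0)=3/(4m)$, $d(p_j)\ge3e^{-1/3}/(4m)>1/(2m)$, and $d(p_{j+1})\le e^{-N}<1/N$. □

### A-2. Proof of Proposition 5

Both families contain $K$ items that need $K$ bins. For concave utilities, take multiples $w_if$ with $w_{i+1}f'(1)>w_if'(0)$. For log-normal utilities, take inflection points greater than $1$. In either case, the optimality conditions in the proof of Lemma 1(ii) rule out a feasible set with two or more items. Hence $B\ge K$.

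If $B>N/8$, then $B^2>NK/8$ and we are done. Otherwise set
$$m=\Big\lfloor\frac N{8B}\Big\rfloor\ge\frac N{16B},\qquad q=\frac{(K-1)m}{2N}\in(0,1),$$
and apply Lemma 11 with $R=1+2^{N+1}$.

*The instance.* Maintain an integer window $[j,j']$, initially $[1,R]$. At each step, let $h=(j+j')/2$ and release an item of type $(j,h)$. After the algorithm has processed it, declare it an *outlier* with probability $q$, independently of the past. Replace the window by $[h,j']$ if the item is an outlier, and by $[j,h]$ otherwise. Stop after $N$ items or after $(K-1)m$ outliers, whichever comes first.

The window has length at least $4$ at each release, so all types are valid, and it has length at least $2$ at the end. The distribution of the instance does not depend on the algorithm. Since $(K-1)m=2qN$, Markov's inequality shows that the process stops early with probability at most $1/2$. The number $N'$ of items therefore satisfies $\mathbb E[N']\ge N/2$.

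*The optimum.* Let $j^*$ be the left end of the final window. A non-outlier of type $(j,h)$ has $j\le j^*\le h-2$. By (A.1), its critical penalty rate is at least $p_{j^*+1}$, and its demand at that price is less than $1/N$. So the non-outliers form a light set. Any $m$ outliers form a light set at price $p_0$. Hence $K^*\le K$.

*Feasible bins.* If an item of type $(j,h)$ arrives after an outlier $o$, then $\psi_o\le p_j$, so its demand at $\psi_o$ is at least $1/(2m)$. A light set therefore has fewer than $2m$ items that arrived after its first outlier. By Lemma 1(ii),
$$\text{a feasible set has at most }2m\text{ items that arrived after its second outlier.}\tag{A.2}$$

*Outliers cannot be avoided.* Let $\hat B$ be the final number of non-empty bins, and let $\hat M$ be the number of items that are ever reassigned. An *entry bin* is a bin in which some item is placed on arrival. The first such item either stays in that bin or is reassigned, so there are at most $\hat B+\hat M$ entry bins.

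Number the entry bins in the order in which they first receive an arriving item. Let $\sigma_k$ be the sequence of items placed in entry bin $k$ on arrival. Let $X_i$ be the indicator that item $i$ is an outlier, and define
$$Y_k=\max_\sigma\sum_{i\in\sigma}\Big(1-\frac{2X_i}q\Big),$$
where $\sigma$ ranges over the prefixes of $\sigma_k$, including the empty one. Set $Y_k=0$ if entry bin $k$ does not exist.

Whether item $i$ is released and joins $\sigma_k$ is decided before $X_i$ is drawn. Also,
$$\mathbb E\big[e^{q/2-X_i}\big]=e^{q/2}\big(1-q(1-e^{-1})\big)\le1.$$
Condition on the history up to the first placement in entry bin $k$. The running product of the factors $e^{q/2-X_i}$, $i\in\sigma_k$, is then a non-negative supermartingale starting at $1$. By Ville's inequality [14], such a process reaches a level $\lambda\ge1$ with probability at most $1/\lambda$.

Thus $Y_k\ge z$ has conditional probability at most $e^{-qz/2}$, and $Y_k$ has conditional mean at most $2/q$. Summing over $k$ gives
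$$\mathbb E\Big[\sum_kY_k\Big]\le\frac2q\,\mathbb E[\hat B+\hat M]\le\frac{2(B+M)}q.\tag{A.3}$$

*Counting items.* At most $\hat B$ of the sequences $\sigma_k$ contain an item that is never reassigned. Consider one of them, and let $M_k$ be its number of reassigned items. Take the prefix that ends at its second never-reassigned outlier, or the whole sequence if there is no such outlier.

This prefix contains at most $2+M_k$ outliers, so its length is at most $Y_k+2(2+M_k)/q$. By (A.2), applied to the final contents of the bin, at most $2m$ never-reassigned items of $\sigma_k$ follow the prefix. Therefore
$$N'\le\hat M+2m\hat B+\frac2q\big(2\hat B+\hat M\big)+\sum_kY_k.$$
We take expectations and use (A.3), $2mB\le N/4$, and $1/q\le4N/(Km)$ to obtain
$$\frac N2\le2mB+\frac{6(B+M)}q\le\frac N4+\frac{24N(B+M)}{Km}.$$
Hence $B+M\ge Km/96\ge NK/(1536B)$, as required. □
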